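# Universal approximation by Clifford networks without compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks over a Euclidean Clifford algebra, with one hidden layer and activation $x/(1+|x|)$, are known to approximate every continuous function on a compact set. This paper determines, for every non-degenerate signature, exactly which functions these networks approximate uniformly on the whole input space. The answer is a symmetry condition at infinity.

The error with $K$ hidden neurons is then estimated for each nonzero Schwartz function of $N$ Clifford variables, over any of these algebras other than $\mathbb R$ and $\mathbb R\oplus\mathbb R$. Its exact order is $1/K$ when $N=2$. It is $K^{-N/(2N-2)}$, up to a factor $\log K$, when $N\ge4$ and either $N$ is even or the algebra has at least four generators. For every $N\ge2$ it is smaller, by a power of $K$, than the error of any real network with one hidden layer.

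## 1 Introduction

The paper [CN] carries Cybenko's theorem [Cyb89] over to the algebras $R_{0,n}$. Its Theorems 3 and 4 show that one hidden layer, with the activation $x/(1+|x|)$ of [GK92], is dense in the continuous functions on a cube. Other work treats componentwise, or *split*, activations over the quaternions [AFMX97] and over all non-degenerate algebras [VVV24]. The universal complex activations are classified in [Voi23], and rates for complex networks appear in [GV23, GSSV24]. These results all control the error on bounded sets only.

Uniform approximation on the whole space has been studied for real networks by Ito [Ito92] and van Nuland [Nul24]; see [NS24] for weighted norms. The closest work is [Nul24]. For a real sigmoid it shows that one hidden layer approximates every function vanishing at infinity. It identifies the closure for two or more hidden layers, and proves that the closure for one layer is smaller when there are at least two inputs. It gives no test for membership of this smaller closure, and it asks for bounds on the number of neurons.

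Theorem 5 below gives such a test over every algebra $R_{p,q}$. It contains the density theorem of [CN] for this activation, and it appears to be new even for real networks.

Theorem 6 gives the rates stated in the abstract. They bear on the question, raised at the end of [CN], whether Clifford values represent signals more efficiently. The main difficulty is caused by zero divisors: an input may be very large in some directions and small in others, and one finite set of weights must serve all these shapes. Such sets are built here from orders in rational division algebras.

## 2 Clifford algebras

The algebra $A=R_{p,q}$ has anticommuting generators $e_1,\dots,e_{p+q}$, of which $p$ square to $1$ and $q$ square to $-1$. Their ordered products $e_J$ are taken as an orthonormal basis, and $d=2^{p+q}$ is the dimension. The coefficients of $x$ are written $[x]_J$. The rule $e_J^*=e_J^{-1}$ defines an anti-automorphism with
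$$\langle ax,y\rangle=\langle x,a^*y\rangle,\qquad \langle xa,y\rangle=\langle x,ya^*\rangle. \tag{1}$$
The compact group $U=\{u\in A:u^*u=1\}$ therefore acts by isometries.

By the classification in [Por81],
$$A\cong M_k(\mathbb F),\qquad \mathbb F\in\{\mathbb R,\ \mathbb R\oplus\mathbb R,\ \mathbb C,\ \mathbb H,\ \mathbb H\oplus\mathbb H\},$$
with $k$ a power of two. Averaging over the finite group $\{\pm e_J\}$, we may assume that $*$ is the conjugate transpose. The norm is then a multiple of the Frobenius norm, and the same multiple is used for rectangular matrices. In particular $A^N=\mathbb F^{Nk\times k}$.

For $\xi\in M_r(\mathbb F)$, let $\operatorname{Det}\xi$ be its determinant as a real linear map of $\mathbb F^r$. Multiplication by $\xi$ on $\mathbb F^{r\times n}$ or on $\mathbb F^{n\times r}$ has determinant $(\operatorname{Det}\xi)^n$. By the Cayley–Hamilton theorem there is a polynomial map $\xi\mapsto\xi^\sharp$ with
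$$\xi^\sharp\xi=\operatorname{Det}\xi. \tag{2}$$
Call $n$ *good* if $n$ is even or $\mathbb F$ is one of $\mathbb C,\mathbb H,\mathbb H\oplus\mathbb H$. In that case $(\operatorname{Det}\xi)^n\ge0$.

Fourier transforms $\hat F(\omega)=\int F(x)e^{-2\pi i\langle\omega,x\rangle}dx$ are taken coefficientwise, with $i$ commuting with $A$. Real parts refer to this $i$. The positive constants $c,C$ may depend on $A$, $N$ and the target function, but not on the input or the number of neurons.

## 3 Clifford networks

Put $f(y)=y/(1+|y|)$. A network with $K$ hidden neurons is a function
$$\Phi(x)=\sum_{j=1}^K\alpha_jf(w_jx+\theta_j),\qquad x\in A^N, \tag{3}$$
where $x$ is a column, each $w_j$ is a row, and $\alpha_j,\theta_j\in A$. The same formula defines networks on $\mathbb F^{m\times k}$, with $w_j\in\mathbb F^{k\times m}$.

The norm $\|\cdot\|$ is the supremum over the whole input space. Let $\mathcal N$ be the closure of the set of networks (3) in this norm. Let $E_K(F)$ be the infimum of $\|F-\Phi\|$ over networks with $K$ neurons.

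The sets $\{(w,\theta,b):[f(wx+\theta)]_J>b\}$, indexed by $x$, form a semialgebraic family and hence a Vapnik–Chervonenkis class. Sauer's lemma and the uniform law of large numbers [VW96, §§2.4, 2.6] give the following standard facts; compare [YSW95].

**Theorem 1** *(a) These sets cut out at most $n^C$ subsets of any $n\ge2$ points.*

*(b) For every finite $A$-valued measure $\mu$, the function $x\mapsto\int d\mu(w,\theta)\,f(wx+\theta)$ lies in $\mathcal N$.*

### 3.1 The activation function

A fixed number of neurons can be combined so as to cancel both the singularity of $f$ at zero and its tail. Fix $s=6dN^2$, and expand
$$\gamma(r)=\frac{r^s}{(1+r)(2+r)\cdots(3s+r)}=\sum_{j=1}^{3s}\frac{c_j}{j+r}.$$
Then
$$g(y)=y\,\gamma(|y|)=\sum_jc_jf(y/j)$$
is a network with one input. It is of class $C^s$, and its derivatives of order at most $s$ are $O((1+|y|)^{-s})$.

Moreover $g$ is the gradient of the negative function $\Gamma(y)=-\int_{|y|}^\infty r\gamma(r)\,dr$, which has the same decay bound. Hence
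$$\hat g(\xi)=2\pi i\,\hat\Gamma(\xi)\,\xi,\qquad \hat\Gamma\in C^{s-d-1},\qquad \hat\Gamma(0)\ne0. \tag{4}$$
If $\beta$ is integrable and $a(\theta)=\operatorname{Re}\int\beta(\xi)e^{-2\pi i\langle\xi,\theta\rangle}d\xi$, then Fubini's theorem gives
$$\int a(\theta)g(y+\theta)\,d\theta=\operatorname{Re}\int\beta(\xi)\hat g(\xi)e^{2\pi i\langle\xi,y\rangle}d\xi. \tag{5}$$

## 4 Relation to real valued networks

A real neuron depends on one real linear form, while a Clifford neuron depends on $d$ of them. The next bound measures the difference. Its proof is in the spirit of the Fourier method of discrepancy theory [BC87].

**Theorem 2** *Let $F\ne0$ be a Schwartz function on $\mathbb R^D$, and let $1\le r<D$. If $\Phi(x)=\sum_{j\le K}\phi_j(L_jx)$, with $\phi_j$ Borel and $L_j$ linear of rank at most $r$, then*
$$\|F-\Phi\|\ge cK^{-D/(2D-2r)}.$$

**Proof:** We may assume that $\Phi$ is bounded. Taking successive differences with steps $h_j\in\ker L_j$ annihilates $\Phi$. So $\prod_j(e^{2\pi i\langle\omega,h_j\rangle}-1)\hat\Phi=0$ for all such steps, and $\hat\Phi$ is supported on $\bigcup_j(\ker L_j)^\perp$.

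Choose a scalar Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in the unit ball, and put $\psi_h(x)=\psi(hx)$. The spectrum of $\Phi\psi_h$ lies in the closed $h$-neighbourhood $\Omega$ of that union.

Fix a ball $B$ with $\|\hat F\|_{L^2(B)}=3a>0$. The volume of $B\cap\Omega$ is at most $CKh^{D-r}$. Take $h=c_0K^{-1/(D-r)}$. If $c_0$ is small enough, depending only on $F$, then $\|\hat F\|_{L^2(B\setminus\Omega)}\ge2a$ and $\|F-F\psi_h\|_2\le a$. By Plancherel's theorem,
$$a\le\|(F-\Phi)\psi_h\|_2\le\|F-\Phi\|\,\|\psi\|_2\,h^{-D/2}.\qquad\blacksquare$$

For $N\ge2$ the error of a Clifford network, with any Borel activation, is thus at least $cK^{-N/(2N-2)}$. For a real network on the same inputs it is at least
$$cK^{-\frac12-\frac1{2(dN-1)}}. \tag{6}$$
The bound (6) also applies to split activations, since a split neuron consists of $d$ real ones.

## 5 Lattice theory for approximation

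This section constructs cubature rules for integrals over the weights. They are non-commutative versions of Frolov's rule [Fro76] and of its randomization [KN17, Ull17]. Lattices of matrices with determinants bounded away from zero are familiar in coding theory [ORBV06]. Their existence rests on the Albert–Brauer–Hasse–Noether theorem [Pie82, Chapter 18].

**Theorem 3** *Assign elements of $\mathbb Q/\mathbb Z$ to the places of a number field. Suppose that almost all are zero, that their sum is zero, and that they are $0$ or $1/2$ at real places and $0$ at complex places. Then they are the local invariants of a central division algebra, whose degree is the least common multiple of their orders.*

For $r\le Nk$ let $\mathcal M_r=M_r(\mathbb F)\oplus M_r(\mathbb F)$. Its dimension $\ell$ is less than $s$. Put
$$\operatorname{Nm}(v_1,v_2)=|\operatorname{Det}v_1\operatorname{Det}v_2|^r.$$
This is the Jacobian of left or right multiplication by $v$, and $\operatorname{Nm}v\le C|v|^\ell$.

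**Lemma 1** *There is a lattice $\Lambda\subset\mathcal M_r$ of covolume one with $\operatorname{Nm}\lambda\ge c$ for all nonzero $\lambda\in\Lambda$. For invertible $a,b$, the lattice $a\Lambda b$ has covolume $\nu=\operatorname{Nm}(ab)$. It is $c\nu^{1/\ell}$-separated, and its dual is $c\nu^{-1/\ell}$-separated.*

**Proof:** The algebra $\mathcal M_r$ is a sum of two or four copies of $M_r(\mathbb R)$, $M_r(\mathbb C)$ or $M_r(\mathbb H)$. Take a number field with that many infinite places, all complex in the second case and all real otherwise.

In the first two cases assign $\pm1/r$ to two finite places. In the third, assign $\pm1/(2r)$ to two finite places and $1/2$ to every real place. Theorem 3 gives a division algebra $\mathcal D$ with $\mathcal D\otimes_{\mathbb Q}\mathbb R\cong\mathcal M_r$. On the nonzero elements of an order in $\mathcal D$, the function $\operatorname{Nm}$ takes positive integer values. Rescaling the order gives $\Lambda$.

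A nonzero $v\in a\Lambda b$ satisfies $C|v|^\ell\ge\operatorname{Nm}v\ge c\nu$. By Mahler's criterion the lattices $\nu^{-1/\ell}a\Lambda b$ lie in a compact family, and so do their duals. $\blacksquare$

One observation will be used twice. Given $y_2$, put $S=(I+y_2y_2^*)^{1/2}$, so that $t\mapsto(tS^{-1},tS^{-1}y_2)$ is a linear isometry. Suppose that the derivatives of $H(t,\theta,z)$ of order at most $s$ are $O((1+|(t,\theta,z)|)^{-s})$. Then
$$\psi(t,\theta)=H(tS^{-1},\theta,y_1+tS^{-1}y_2)$$
is the restriction of $H$ to an isometrically parametrized affine subspace. Let $v_0$ correspond to the point of this subspace nearest the origin. Uniformly in $y_1,y_2$,
$$|\partial^\alpha\psi(v)|\le C(1+|v-v_0|)^{-s}\quad(|\alpha|\le s),\qquad |\hat\psi(\omega)|\le C(1+|\omega|)^{-s}. \tag{7}$$

**Lemma 2** *Let $H$ be such a function on $M_r(\mathbb F)^3$, vanishing unless $(t,\theta)$ lies in a fixed ball. For each $K\ge1$ there are at most $CK$ nodes, independent of $H$, such that for all $y_1,y_2$*
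$$\Big|\int H(t,\theta,y_1+ty_2)\,dt\,d\theta-\frac1K\sum_jH(t_j,\theta_j,y_1+t_jy_2)\Big|\le\frac CK.$$

**Proof:** The nodes are the points of $K^{-1/\ell}\Lambda$ in the ball. Put $P=\operatorname{Nm}(S,I)$ and $\Lambda'=K^{-1/\ell}\Lambda\cdot(S,I)$. This lattice has covolume $\nu=P/K$. After the substitution $t\mapsto tS$, the error is
$$\frac1P\Big|\int\psi-\nu\sum_{v\in\Lambda'}\psi(v)\Big|.$$
If $\nu\ge1$, then $\Lambda'$ is $c$-separated, and both terms are $O(\nu)$ by (7). If $\nu\le1$, Poisson summation and the separation of the dual lattice bound their difference by $C\nu^{s/\ell}\le C\nu$. In both cases the error is at most $C\nu/P=C/K$. $\blacksquare$

For a function $b$ supported in a fixed ball of $\mathbb F^{k\times n}\times A$, define
$$I_b(y)=\int b(t,\theta)\,g(y_1+ty_2+\theta)\,dt\,d\theta,\qquad y=(y_1,y_2)\in A\times\mathbb F^{n\times k}. \tag{8}$$

**Lemma 3** *Let $k\le n\le Nk$, $\|b\|_{C^s}\le1$ and $K\ge1$. There is a random network $\Phi$, with at most $CK$ neurons and $\sum|\alpha_j|\le C$, such that for every $y$*
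$$\mathbf E\,\Phi(y)=I_b(y),\qquad \mathbf E\,|\Phi(y)-I_b(y)|^2\le CK^{-1-k/n}.$$

**Proof:** For $v\in\mathcal M_n$, let $t$ be the first $k$ rows of $v_1$, and let $\theta$ be a $k\times k$ block of $v_2$. Multiply the integrand of (8) by a smooth bump of integral one in the remaining coordinates. Call the result $\eta(v)$.

Let $a\in\mathcal M_n$ be the diagonal element which scales the first $k$ rows of $v_1$ by a common factor, fixes everything else, and has $\operatorname{Nm}a=K$. Let $z$ be uniform in a small ball $Z$ about the identity, and put $\Lambda'=a\Lambda z$. Sum $\eta/\operatorname{Nm}(az)$ over a uniformly random translate of the dual of $\Lambda'$.

By Lemma 1 this sum is a network of the stated size. Given $z$, its mean is $\int\eta=I_b(y)$. By Parseval's identity its variance is $\sum_{\omega\in\Lambda'\setminus0}|\hat\eta(\omega)|^2$.

We first show that every measurable $\varphi\ge0$ satisfies
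$$\mathbf E\sum_{\omega\in\Lambda'\setminus0}\varphi(\omega)\le\frac CK\int\varphi. \tag{9}$$
The point $\lambda z$ has density $1/(|Z|\operatorname{Nm}\lambda)$ on $\lambda Z$. If $\omega\in\lambda Z$, then $\operatorname{Nm}\omega$ is comparable with $\operatorname{Nm}\lambda\ge c$, and $\omega^{-1}\lambda$ lies in a fixed ball. Lemma 1, applied to $\omega^{-1}\Lambda$, shows that at most $C\operatorname{Nm}\omega$ elements $\lambda$ have this property. The densities therefore have a bounded sum. Multiplication by $a$ gives (9).

Let $T$ be the self-adjoint map of $\mathcal M_n$ which replaces $t$ by $tS^{-1}$ and fixes the other coordinates. Its determinant is $1/P$, where $P=(\operatorname{Det}S)^k$. Applying (7) to $\eta\circ T$ gives
$$|\hat\eta(\omega)|\le CP^{-1}(1+|T\omega|)^{-s}.$$
Since $S^{-1}$ is a contraction, every nonzero $\omega\in\Lambda'$ satisfies
$$cK\le\operatorname{Nm}\omega=P^{n/k}\operatorname{Nm}(\omega_1S^{-1},\omega_2)\le CP^{n/k}|T\omega|^\ell.$$
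Use this to bound one of the two factors $P^{-1}$ in $|\hat\eta(\omega)|^2$:
$$|\hat\eta(\omega)|^2\le CK^{-k/n}P^{-1}(1+|T\omega|)^{\ell-2s}.$$
The right side has integral at most $CK^{-k/n}$, and (9) finishes the proof. $\blacksquare$

## 6 Clifford modules

A *submodule* is a subspace $V\subset A^N$ with $VA\subset V$. By (1), $V^\perp$ is also a submodule. The orthogonal projection $\pi_V$ onto $V^\perp$ is therefore given by a matrix over $A$, and $F\in\mathcal N$ implies $F\circ\pi_V\in\mathcal N$. Put
$$f_V(x)=\frac{\pi_Vx}{1+|\pi_Vx|}.$$
This identifies $V^\perp$ with its open unit ball. The unit sphere represents the directions at infinity.

**Definition 1** *A function is* basic *if it equals $\phi(f_{V_1},\dots,f_{V_n})$, where $\phi$ is continuous and $A$-valued on the product of the closed unit balls. The uniform closure of the basic functions is $\mathcal B$. The closed span of the functions $\psi(wx)$, with $\psi:A\to A$ continuous and vanishing at infinity, is $\mathcal R$.*

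Neurons and the functions $\psi(wx)$ are basic, with $V=\ker w$. Thus $\mathcal N$ and $\mathcal R$ lie in $\mathcal B$. Both contain the constants. For $A=\mathbb R$, the spaces $\mathcal B$ and $\mathcal R$ are the two algebras of [Nul24].

**Definition 2** *For $u\in U$ put $F^u(x)=F(xu)u^*$. A function is* equivariant *if $F^u=F$ for all $u\in U$.*

The activation $f$ is equivariant. So is any Haar average $\bar F=\int_UF^u\,du$.

Behaviour at infinity will be described by the limits
$$\tau_vF(x)=\lim_{t\to+\infty}F(x+tv),\qquad v\in A^N,$$
a device taken from the spectral theory of many-body operators [GN17]. For a basic function they are computed by the following rule:
$$\text{replace }f_{V_j}\text{ by the constant }\pi_{V_j}v/|\pi_{V_j}v|\text{ whenever }v\notin V_j. \tag{10}$$
Hence $\tau_v$ is a linear contraction of $\mathcal B$ into itself.

**Lemma 4** *Let $F\in\mathcal B$ and $R\in\mathcal R$, and let $V$ be a submodule.*

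*(a) If $|v|=1$, then $F(x)-\tau_vF(x)\to0$ as $|x|\to\infty$ and $x/|x|\to v$.*

*(b) For almost every $v\in V$, the function $\tau_vF$ is invariant under translations by $V$.*

*(c) Every $\tau_vR$ lies in $\mathcal R$, and it is the same function for almost every $v\in V$.*

**Proof:** For basic functions, (a) follows from (10) and uniform continuity. Almost every $v\in V$ belongs to $V_j$ only when $V\subset V_j$, which gives (b). The operator $\tau_v$ fixes $\psi(wx)$ if $wv=0$ and annihilates it otherwise, which gives (c) for finite sums. All three statements pass to uniform limits of sequences. $\blacksquare$

## 7 The approximation results

### 7.1 The functions that can be approximated

The first theorem supplies two kinds of approximable function. The second shows that these, composed with the projections $\pi_V$, account for everything.

**Theorem 4** *For every $R_{p,q}$ and every $N\ge1$, the space $\mathcal N$ contains all continuous functions vanishing at infinity. It also contains $\phi(x/(1+|x|))$ for every continuous equivariant $\phi$ on the closed unit ball of $A^N$.*

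**Proof:** *Functions vanishing at infinity.* We use a form of the ridgelet representation [Mur96]. By (4) there is a real even $\chi\in C_c^\infty(A)$, supported where $\hat g$ is invertible, with $\int\chi(\xi)|\operatorname{Det}\xi|^{-Nk}d\xi=1$. For a Schwartz function $F$ put
$$G_w(y)=\int\hat F(w^*\xi)\chi(\xi)e^{2\pi i\langle\xi,y\rangle}d\xi.$$
On the support of $\chi$ we have $|w^*\xi|\ge c|w|$, so $G_w(y)$ is a Schwartz function of $(w,y)$. The substitution $\omega=w^*\xi$ gives
$$F(x)=\int G_w(wx)\,dw. \tag{11}$$
Apply (5) with $\beta(\xi)=\hat F(w^*\xi)\chi(\xi)\hat g(\xi)^{-1}$. This yields $F(x)=\int a(w,\theta)g(wx+\theta)\,dw\,d\theta$, and $a$ is integrable because $s-d-1>d$. By Theorem 1(b), $F\in\mathcal N$. Schwartz functions are dense among continuous functions vanishing at infinity, so the first assertion follows.

For the second assertion it is now enough to approximate the restriction $h$ of $\phi$ to the unit sphere by uniform radial limits of members of $\mathcal N$.

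*One input.* Let $\mathcal H$ be the closed space of all such limits on the sphere of $A$. Neurons with invertible weights show that $\mathcal H$ contains $\beta y\langle y,Sy\rangle^{-1/2}$ for all $\beta\in A$ and all positive definite $S\in A$. Repeated differentiation in $S$ at $S=1$ gives the functions $\beta y\prod_j\langle yy^*,H_j\rangle$, with $H_j=H_j^*$. By Weierstrass's theorem, $\mathcal H$ contains $B(yy^*)y$ for every continuous $A$-valued $B$.

The polar decomposition $y=(yy^*)^{1/2}u$ shows that $h(y)y^*$ is a continuous function of $yy^*$. So for $\varepsilon>0$ the space $\mathcal H$ contains
$$h(y)y^*(yy^*+\varepsilon)^{-1}y=h(y)-\varepsilon h(y)(y^*y+\varepsilon)^{-1}.$$
As $\varepsilon\downarrow0$, the norm of the last term decreases to $|h(y)e|$, where $e\in A$ is the orthogonal projection onto the kernel of $y$. The element $1-2e\in U$ satisfies $y(1-2e)=y$, so equivariance gives $h(y)e=0$. By Dini's theorem $h\in\mathcal H$.

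*Several inputs.* By approximation and averaging we may assume that $h$ is smooth. Take $\zeta\in C_c^\infty(0,\infty)$ with $\int\zeta(t)\,dt/t=1$, and apply (11) to $F(x)=h(x/|x|)\zeta(|x|)$. Since $F$ is equivariant, each $G_w$ can be replaced by its average $\bar G_w$. This average is odd, so for every $M$
$$|\bar G_w(y)|\le C_M(1+|w|)^{-M}\min(|y|,|y|^{-1}).$$
Put $\tilde G_w(y)=\int_0^1\bar G_w(ty)\,dt/t$. Then
$$\int_0^1F(tx)\,\frac{dt}t=\int\tilde G_w(wx)\,dw. \tag{12}$$
The left side equals $h(x/|x|)$ for large $|x|$. Each $\tilde G_w$ is equivariant and has uniform radial limits, so it is a uniform limit of networks with one input. The map $w\mapsto\tilde G_w$ is continuous and integrable in the supremum norm. Approximate it in $L^1$ by simple functions whose values are networks. Theorem 1(b) then shows that (12) lies in $\mathcal N$. $\blacksquare$

**Theorem 5** *Let $A=R_{p,q}$ with any $p,q\ge0$, and let $N\ge1$. For $F:A^N\to A$ the following are equivalent.*

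*(a) $F$ is a uniform limit on $A^N$ of networks (3).*

*(b) $F\in\mathcal B$, and $x\mapsto F(xu+a)u^*-F(x)$ lies in $\mathcal R$ for all $u\in U$ and $a\in A^N$.*

*(c) $F\in\mathcal B$, and for every submodule $V$ there is a function $F_V$ such that:*

- *$\tau_vF-F_V$ is constant for almost every $v\in V$;*
- *for each $u\in U$, the limit of $(F_V^u-F_V)(ty)$ as $t\to+\infty$ is the same for almost every $y\in A^N$.*

*For any fixed number of hidden layers greater than one, the uniform closure of the networks is $\mathcal B$.*

**Proof:** (a)⇒(b). For a neuron $\alpha f(wx+\theta)$, the difference in (b) is
$$\alpha f(wx+\theta')-\alpha f(wx+\theta),\qquad \theta'=(wa+\theta)u^*.$$
It lies in $\mathcal R$ because $f(y+\theta')-f(y+\theta)$ vanishes at infinity. Now take sums and limits.

(b)⇒(c). Apply Lemma 4(c) to the differences with $u=1$ and $a$ rational. Outside one null set of $v\in V$, the continuous functions $\tau_vF$ have the same rational increments. They therefore agree up to constants. Let $F_V$ be one of them.

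We have $\tau_v(F^u)=(\tau_{vu}F)^u$, and $v\mapsto vu$ preserves null sets in $V$. So for almost every $v\in V$, the function $F_V^u-F_V$ differs by a constant from $\tau_v(F^u-F)\in\mathcal R$. Lemma 4(c), for the submodule $A^N$, shows that its radial limits agree almost everywhere.

(c)⇒(a). Write $\operatorname{osc}H=\sup_{x,x'}|H(x)-H(x')|$. Choose a basic $F'$ with $\|F-F'\|\le\varepsilon$. Let $\mathcal L$ be a finite family of submodules which is closed under intersection and contains $0$, $A^N$ and all the submodules occurring in $F'$. The constants in $O(\varepsilon)$ will depend only on $dN$, and not on $\mathcal L$.

We shall subtract from both $F$ and $F'$ members of $\mathcal N$ which are basic functions of a single $f_V$, with $V\in\mathcal L$. This preserves all the assumptions, since (c) is a linear condition and (a) implies (c). By downward induction on $j$ we arrange that
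$$\operatorname{osc}F_W=O(\varepsilon)\quad\text{for all }W\in\mathcal L\text{ with }\dim W\ge j. \tag{13}$$
For $j=dN$ this follows from Lemma 4(b). For $j=0$ it says that what remains of $F$ is within $O(\varepsilon)$ of a constant, which proves (a).

Let $W(v)$ be the smallest member of $\mathcal L$ containing $v$. The set of $v$ with $W(v)=W$ is open and dense in $W$. By (10), $\tau_vF'$ depends continuously in norm on $v$ in this set. Hence
$$\operatorname{osc}\big(\tau_vF'-F_{W(v)}\big)\le2\varepsilon\quad\text{for every }v. \tag{14}$$

Assume (13), and let $V\in\mathcal L$ have dimension $j-1$. Choose $v$ with $W(v)=V$ such that $\tau_vF$ is $V$-invariant and can serve as $F_V$. Let $y$ be a unit vector in $V^\perp$. For small $\delta>0$, the submodule $W(v+\delta y)$ strictly contains $V$. By (10), $\tau_{v+\delta y}F'\to\tau_y\tau_vF'$ uniformly as $\delta\downarrow0$. Now (13) and (14) give
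$$\operatorname{osc}\tau_yF_V=O(\varepsilon).$$

Regard $F_V$, through $f_V$, as a function on the open unit ball of $V^\perp$. By Lemma 4(a), each point of the sphere has a neighbourhood on which it oscillates by $O(\varepsilon)$. The same holds at interior points by continuity. A partition of unity gives a continuous $\phi$ on the closed ball with
$$\|F_V-\phi\circ f_V\|=O(\varepsilon).$$

The second condition in (c), together with continuity of $\phi$, shows that $\phi^u-\phi$ oscillates by $O(\varepsilon)$ on the sphere, uniformly in $u$. So does the average $\bar\phi-\phi$. Therefore $F_V$ is within $O(\varepsilon)$ of a function
$$\Psi_V=\bar\phi\circ f_V+\psi\circ\pi_V+\text{constant},$$
where $\psi$ is continuous on $V^\perp$ and vanishes at infinity. Extend $\bar\phi$ to the ball of $A^N$ as $\bar\phi\circ\pi_V$, and extend $\psi$ to a function on $A^N$ vanishing at infinity. Theorem 4, followed by composition with $\pi_V$, gives $\Psi_V\in\mathcal N$.

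Subtracting $\Psi_V$ changes $F_W$ only by a constant unless $W\subset V$. We can therefore subtract $\Psi_V$ for all $V\in\mathcal L$ of dimension $j-1$ at once, and the errors do not accumulate. This gives (13) for $j-1$.

*Deeper networks.* A continuous function of finitely many members of $\mathcal B$ lies in $\mathcal B$. So networks of every depth lie in $\mathcal B$. Conversely, the entries of each $f_V$ lie in $\mathcal N$ by Theorem 4. By the same theorem, the outer function of a basic function is a uniform limit of networks on a neighbourhood of its compact domain. Composition gives two hidden layers, and further layers can approximate the identity on a bounded set. $\blacksquare$

A continuous function on a compact set extends to one of compact support, so the density theorem of [CN] for $f$ is recovered in every signature. More generally, a continuous function with uniform radial limits lies in $\mathcal N$ exactly when its limit function is a constant plus an equivariant function. When $d\ge2$, the scalar part of $f(x)$ fails this test. It needs two hidden layers although it has only one input.

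For real networks, condition (c) shows that $f(x_1)f(x_2)f(x_1+x_2)$ lies in $\mathcal N$, whereas $f(x_1)f(x_2)f(x_3)$ does not. The real case of Theorem 5 holds for every continuous activation with distinct finite limits at $\pm\infty$. Indeed, by [Nul24], all such activations have the same closure for one input.

### 7.2 The number of neurons

Two lemmas reduce a Schwartz function to the integrals of Section 5.

**Lemma 5** *Let $n\ge1$ be good, and let $F$ be an $A$-valued Schwartz function on $\mathbb F^{(r+n)\times r}$. There are finitely many unitary matrices $u_j$ and functions $\rho_j\in C_c^\infty(\mathbb F^{r\times n})$, independent of $F$, such that*
$$F(x)=\sum_j\int G_j\big(t,(I,t)u_jx\big)\,dt,\qquad \hat G_j(t,\xi)=\rho_j(t)\,\hat F\big(u_j^*(I,t)^*\xi\big)(\operatorname{Det}\xi)^n.$$
*The transform is taken in the second variable. Each $G_j$ is a Schwartz function depending continuously on $F$.*

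**Proof:** For almost every frequency $\omega$, the matrix $\omega^*\omega$ is invertible. Modulo right multiplication by invertible matrices, these frequencies form a Grassmannian, or a product of two. Finitely many charts $t\mapsto u_j^*(I,t)^*$ cover this compact manifold.

Insert a subordinate smooth partition of unity in the Fourier inversion formula, and substitute $\omega=u_j^*(I,t)^*\xi$. The Jacobian is $|\operatorname{Det}\xi|^n$. It is a polynomial because $n$ is good, and this gives the last assertion. $\blacksquare$

**Lemma 6** *Let $n\ge1$ be good. There are matrices $M_l$, shifts $a_l$ and positive numbers $\beta_l$ with $\sum_l\beta_l^{1/3}<\infty$, such that every Schwartz function on $\mathbb F^{(k+n)\times k}$ has an expansion*
$$F(x)=\sum_lI_{b_l}(M_lx+a_l),\qquad \|b_l\|_{C^s}\le C\beta_l.$$
*The $b_l$ are supported in a fixed ball and are linear in $F$. The constant $C$ is uniform on bounded sets of Schwartz functions.*

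**Proof:** Consider one term $G$ of Lemma 5, with $r=k$. By (2), $\hat G(t,\xi)=Q(t,\xi)\xi$ for a Schwartz function $Q$.

Choose a dyadic partition $1=\sum_{j\ge0}\zeta_j(2^{-j}\xi)$. Here the $\zeta_j$ are supported in a closed ball on which $\hat\Gamma\ne0$, and $\zeta_1=\zeta_2=\cdots$ vanishes near zero. Put
$$B_j(t,\theta)=\operatorname{Re}\int2^{j(d+1)}\zeta_j(\xi)\,\frac{Q(t,2^j\xi)}{2\pi i\,\hat\Gamma(\xi)}\,e^{-2\pi i\langle\xi,\theta\rangle}d\xi.$$
By (4) and (5),
$$G(t,y)=\sum_j\int B_j(t,\theta)\,g(2^jy+\theta)\,d\theta.$$
Integration by parts and the rapid decay of $Q$ bound the derivatives of $B_j$ of order at most $s$ by $C2^{-j}(1+|\theta|)^{-(s-d-1)}$.

Cut $B_j$ with a smooth partition of unity made of integer translates in $\theta$, and translate each piece back to the origin. The cube roots of the resulting bounds are summable, because $s-d-1>3d$. $\blacksquare$

**Theorem 6** *Let $A=R_{p,q}$ be different from $\mathbb R$ and $\mathbb R\oplus\mathbb R$, and let $F:A^N\to A$ be a nonzero Schwartz function.*

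*(a) If $N=2$, then $c/K\le E_K(F)\le C/K$. The upper bound is attained with hidden weights and thresholds independent of $F$, and with output weights linear in $F$.*

*(b) If $N\ge4$, and either $N$ is even or $p+q\ge4$, then for $K\ge2$*
$$cK^{-N/(2N-2)}\le E_K(F)\le CK^{-N/(2N-2)}\log K.$$

**Proof:** The lower bounds are Theorem 2. The assumption on $A$ says that $k$ is good.

(a) Use Lemma 6 with $n=k$, and put $K_l=\lfloor K\beta_l^{1/3}\rfloor$. Omit the terms with $K_l=0$. To each other term apply Lemma 2, with parameter $K_l$ and $H(t,\theta,z)=b_l(t,\theta)g(z+\theta)$. This uses at most $CK$ neurons, and the error is at most
$$C\sum_l\frac{\beta_l}{K_l+1}\le\frac CK\sum_l\beta_l^{2/3}.$$
Rescaling $K$ proves (a).

(b) Put $m=Nk/2$ and $n=m-k$, so that $n\ge k$ and $n\ge m/2$. Both are good integers. For even $N$ this holds because they are multiples of $k$. For $p+q\ge4$, the integer $k$ is even, and it is divisible by four when $\mathbb F$ is $\mathbb R$ or $\mathbb R\oplus\mathbb R$. The approximation is made in two stages.

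*First stage.* Extend $F$ from $\mathbb F^{2m\times k}$ to $\mathbb F^{2m\times m}$ by multiplying it by a Gaussian in the new columns. Apply Lemma 5 with both of its indices equal to $m$. Then apply Lemma 2 with parameter $L\ge2$, taking for $H$ the product of $G_j(t,z)$ and a bump of integral one in $\theta$. Setting the new columns to zero gives
$$\Big|F(x)-\frac1L\sum_{j\le CL}H_j(W_jx)\Big|\le\frac CL\qquad\text{for all }x. \tag{15}$$
Here $W_j\in\mathbb F^{m\times2m}$, and the $H_j$ lie in a bounded set of Schwartz functions on $\mathbb F^{m\times k}$, independent of $L$.

*Second stage.* Put $M=\lceil L^{n/m}\rceil$ and $K_l=\lfloor M\beta_l^{1/3}\rfloor$. Expand each $H_j$ by Lemma 6, omit the terms with $K_l=0$, and apply Lemma 3 with parameter $K_l$ to the others. Doing this independently for each $j$ gives random networks $\Phi_j$. Each has at most $CM$ neurons and a bounded sum of absolute output weights.

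The omitted terms have $\beta_l<M^{-3}$, so
$$\|\mathbf E\Phi_j-H_j\|\le CM^{-2}\sum_l\beta_l^{1/3}\le C/L. \tag{16}$$
Since $1+k/n=m/n\le2$, the standard deviation of $\Phi_j$ at any point is at most
$$C\sum_{K_l\ge1}\beta_lK_l^{-m/(2n)}\le CM^{-m/(2n)}\le CL^{-1/2}. \tag{17}$$

*The uniform estimate.* We use symmetrization [VW96, §§2.2, 2.3]. Let $\Phi_j'$ be independent copies of the $\Phi_j$, and let $Y_j(x)$ be a fixed real coefficient of $(\Phi_j-\Phi_j')(W_jx)$. The $Y_j$ are independent, symmetric and uniformly bounded. By (17), $\sum_j\mathbf EY_j(x)^2\le C$. Put $\Sigma=\sup_x\sum_jY_j(x)^2$.

Fix the networks, and round down the coefficients of all their hidden outputs to multiples of $L^{-2}$. By Theorem 1(a), at most $L^C$ patterns occur as $x$ varies. Two inputs with the same pattern give values of each $Y_j$ which differ by $O(L^{-2})$. For independent random signs $\epsilon_j$, the sub-Gaussian maximal inequality therefore gives
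$$\mathbf E_\epsilon\sup_x\Big|\sum_j\epsilon_jY_j(x)^\kappa\Big|\le C+C\sqrt{\Sigma\log L},\qquad\kappa=1,2.$$
The case $\kappa=2$ and symmetrization yield $\mathbf E\Sigma\le C+C\sqrt{\mathbf E\Sigma\,\log L}$. Hence $\mathbf E\Sigma\le C\log L$. The case $\kappa=1$ and Jensen's inequality now give
$$\mathbf E\sup_x\Big|\sum_j(\Phi_j-\mathbf E\Phi_j)(W_jx)\Big|\le C\log L.$$

By (15) and (16), some realization of $L^{-1}\sum_j\Phi_j(W_jx)$ is within $C(\log L)/L$ of $F$. It has at most $CLM\le CL^{(2N-2)/N}$ neurons. Taking $L$ of order $K^{N/(2N-2)}$ completes the proof. $\blacksquare$

**Corollary 1** *For $A$ and $F$ as in Theorem 6, and all $N\ge2$ and $K\ge2$,*
$$E_K(F)\le CK^{-\frac12-\frac1{2N}}\log K.$$
*As $K\to\infty$, this is smaller by a power of $K$ than the uniform error of every real or split network with one hidden layer, $K$ neurons and a Borel activation.*

**Proof:** For even $N$ use Theorem 6. For odd $N$, multiply $F$ by a Gaussian in one more variable, apply Theorem 6, and set that variable to zero. The comparison follows from (6), since $dN-1>N$. $\blacksquare$

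For fixed $A$ and $N$ a neuron has a fixed number of real parameters. The advantage therefore remains when parameters are counted instead of neurons.

## 8 Conclusion and further work

For the activation $x/(1+|x|)$, uniform approximation on the whole input space has been characterized for every non-degenerate signature, every number of inputs and every depth. Among the functions approximable by deep networks, one hidden layer reaches exactly those which are invariant modulo $\mathcal R$ under the motions $x\mapsto xu+a$.

The rates are less complete. Theorem 6 does not treat one input, or the algebras $\mathbb R$ and $\mathbb R\oplus\mathbb R$, and it does not decide whether the logarithm in part (b) is needed. For $N=3$, and for odd $N\ge5$ when $p+q\le3$, it only places the exponent between $\frac12+\frac1{2N}$ and $\frac12+\frac1{2(N-1)}$. Three inputs seem to need a different construction, since Lemma 3 requires $n\ge k$.
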